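# On Continuity and Suboptimality in Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The value function of a parametric linear program (PLP) can be read from a single polyhedral projection. This paper shows that a continuous piecewise affine solution can be exponentially larger than that projection, even if it is allowed to be far from optimal and a small discontinuous optimizer is known. First, PLPs with $O(k)$ inequalities are given whose value function is zero, which have an optimizer with $k$ regions and a feasible affine law of cost one. For each fixed $\eta>0$, every feasible continuous piecewise affine law of cost at most $1-\eta$ has $2^{\Omega(k)}$ pieces. Second, consider PLPs with a bounded admissible set, optimal sets in $[-1,1]^n$ and an optimizer with a fixed number $k\ge2$ of regions. A continuous piecewise affine law within maximum-norm distance $\varepsilon$ of the optimal set then needs $\Theta((n/\varepsilon)^{k-1})$ pieces in the worst case, for large $n$ and $e^{-n/(4000k^2)}\le\varepsilon\le1/(40k)$.

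## 1 Introduction

This paper asks how much of the equivalence between polyhedral projection and parametric linear programming survives when the solution must be a continuous function of the parameter.

Jones, Kerrigan and Maciejowski [1] showed that one projection gives the value function, the admissible set and the set-valued optimizer of a PLP, and that a PLP can in turn compute a projection. Both conversions take polynomial time. In model predictive control the optimizer is the input to the plant [2], so a single value must be selected, preferably a continuous one. This selection is treated separately in [1, Sect. 2.1], with no bound on its size. It is natural to hope that it too can be made polynomial, at least if some loss of optimality is accepted.

We show that it cannot, and that continuity alone is responsible. Theorem 2.1 gives PLPs with $9k+2$ inequalities whose projection has $3k+1$ facets. A discontinuous law with $k$ regions attains the optimal cost zero, and a single affine law attains cost one. A continuous piecewise affine law needs $2^{\Omega(k)}$ pieces to improve on the affine law by any fixed amount. Both the threshold one and the order of the exponent are best possible.

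Theorems 3.1 and 3.2 then determine the worst-case cost of making an optimizer with $k$ regions and $n$ variables continuous, with error $\varepsilon$. For fixed $k$ it is of order $(n/\varepsilon)^{k-1}$, provided that the problem is bounded and normalized, $n$ is large, and $\varepsilon$ is at most $1/(40k)$ but not exponentially small. All lower bounds count distinct affine maps, so they hold however regions are merged. They concern tables of affine laws, not other ways of evaluating a solution.

Earlier work falls into three groups. The first constructs continuous exact optimizers. Their existence goes back to Walkup and Wets [3], and they can be computed by minimizing a norm [4] or by lexicographic perturbation [5].

The second group gives exponential lower bounds for exact solutions. In the examples of Murty [6] and of Amenta and Ziegler [7], the projection itself is large. Black and Xue [8] construct polytopes on which every coherent monotone path is exponentially long, which defeats every linear tie-breaking cost. Nemesch et al. [9] observe that a constant value function can require many bases. These last two results concern basic solutions with one parameter, where interpolation between breakpoints still gives a continuous optimizer as small as the value function.

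The third group concerns approximation. Suboptimal piecewise affine laws are constructed in [10, 11]. Superpolynomial lower bounds are known for piecewise constant policies [12] and for finite approximation sets with many parameters [13]. Discontinuous rules with a few affine pieces are optimized in [14]. To the best of our knowledge, no published lower bound separates continuous suboptimal laws from discontinuous optimal ones.

Section 2 proves the exponential bound. Section 3 gives the matching bounds for a fixed number of regions. The case of two regions is worked through in Sect. 4, and Sect. 5 concludes.

### 1.1 Definitions and Notation

We consider PLPs of the form

$$V^\star(\theta)=\min_u\{b^Tu\mid(\theta,u)\in P\},\tag{1}$$

where $P\subseteq\mathbb R^d\times\mathbb R^n$ is a polyhedron. The *admissible set* $Q$ is the projection of $P$ onto $\mathbb R^d$. Throughout, $Q$ is a full-dimensional polytope and $V^\star$ is finite on it. Then $V^\star$ is continuous and the set $U^\star(\theta)$ of optimal solutions is a nonempty polyhedron. The projection in [1, Theorem 2.1] returns the epigraph of $V^\star$.

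A *law* is a map $\hat u:Q\to\mathbb R^n$. It has $K$ *pieces* if there are $K$ affine maps such that, at every $\theta$, it agrees with at least one of them. A piece that agrees with $\hat u$ at $\theta$ is *used* at $\theta$. If $\hat u$ is continuous, each piece is used on a compact set.

A law has $K$ *regions* if $Q$ is a union of $K$ full-dimensional polytopes with disjoint interiors, each carrying an affine map, and $\hat u(\theta)$ is always given by the map of a polytope that contains $\theta$. A law with $K$ regions has $K$ pieces.

A law is called

- an *optimizer* if $\hat u(\theta)\in U^\star(\theta)$ for all $\theta\in Q$;
- *$\varepsilon$-suboptimal* if $(\theta,\hat u(\theta))\in P$ and $b^T\hat u(\theta)\le V^\star(\theta)+\varepsilon$ for all $\theta\in Q$;
- *$\varepsilon$-accurate* if $\hat u(\theta)$ is within distance $\varepsilon$ of $U^\star(\theta)$ in the maximum norm for all $\theta\in Q$.

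We write $\Delta\triangleq\{s\in\mathbb R^k\mid s\ge0,\ \mathbf 1^Ts=1\}$. A parameter $s\in\Delta$ counts as $k-1$ scalar parameters, since $s_k$ can be eliminated. The vector $\bar s$ consists of the first $k-1$ entries of $s$, and $\lambda\circ x$ is the entrywise product. A *sign vector* has all entries in $\{-1,1\}$.

The following standard result will be used twice.

**Lemma 1.1** (Knaster, Kuratowski and Mazurkiewicz [15]) *Let $C_1,\dots,C_k\subseteq\Delta$ be closed. If every $s\in\Delta$ lies in some $C_j$ with $s_j>0$, then the sets $C_j$ have a common point.*

## 2 An Exponential Bound via Bilinear Approximation

This section studies the following PLP, with parameters $s\in\Delta$ and $x\in[-1,1]^k$ and variables $\lambda,y,z\in\mathbb R^k$:

$$V^\star(s,x)=\min_{\lambda,y,z}\ \mathbf 1^Tz,\tag{2a}$$

$$\text{s.t.}\quad \mathbf 1^T\lambda=1,\quad 0\le\lambda\le ks,\quad z\ge0,\tag{2b}$$

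$$|y_j|\le\lambda_j+z_j,\quad |x_j-y_j|\le1-\lambda_j+z_j,\quad j=1,\dots,k.\tag{2c}$$

Including the bounds on $x$, it has $9k+2$ inequalities. The constraints (2c) are a softened form of McCormick's relaxation [16] of $y_j=\lambda_jx_j$. If $x_j=1$, they give $\lambda_j-z_j\le y_j\le\lambda_j+z_j$, and the case $x_j=-1$ is symmetric. Hence

$$|y_j-\lambda_jx_j|\le z_j\quad\text{whenever }x_j=\pm1.\tag{3}$$

**Theorem 2.1** *Let $q\ge4$ be an integer and let $k$ be a positive multiple of $q$. Then PLP* (2) *has the following properties.*

(i) *The value function is zero, its epigraph has $3k+1$ facets, and there is an optimizer with $k$ regions.*

(ii) *There is an affine $1$-suboptimal law.*

(iii) *If a continuous law with $K$ pieces is $(1-3/q)$-suboptimal, then $K\ge\exp(k/q^5)$.*

A discontinuous law can keep $\lambda$ at the vertices of $\Delta$, where $\lambda\circ x$ is linear in $x$. A continuous law must visit every $\lambda\in\Delta$, so that $\lambda$ behaves as a further parameter. The next lemma makes this precise.

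**Lemma 2.1** *Suppose that PLP* (2) *has a continuous feasible law with $K$ pieces and cost at most $\gamma$ everywhere. Then there are at most $K$ affine maps $Y(\lambda,x)$ such that, for every $\lambda\in\Delta$ and every sign vector $x$, one of them satisfies*

$$\|Y(\lambda,x)-\lambda\circ x\|_1\le\gamma.\tag{4}$$

*Proof* Write the law as $(\hat\lambda,\hat y,\hat z)$ and fix a sign vector $x$. We first show that $\hat\lambda(\cdot,x)$ maps $\Delta$ onto $\Delta$. Given $\lambda\in\Delta$, let $C_j=\{s\in\Delta\mid\hat\lambda_j(s,x)\ge\lambda_j\}$. By (2b), the entries $\hat\lambda_j(s,x)$ with $s_j>0$ sum to one, so one of them is at least $\lambda_j$. Lemma 1.1 gives an $s$ with $\hat\lambda(s,x)\ge\lambda$. Both vectors sum to one, so they are equal.

In piece $p$, the first $k-1$ entries of $\lambda$ have the form $E_p\bar s+F_px+f_p$. Call the piece *regular* if the square matrix $E_p$ is invertible. This property does not depend on $x$.

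Let $\Sigma_p$ be the compact set of those $s$ for which piece $p$ is used at $(s,x)$. The images $\hat\lambda(\Sigma_p,x)$ cover $\Delta$. If $p$ is not regular, its image lies in an affine space of dimension less than $k-1$. The images of the regular pieces therefore have a union that is dense in $\Delta$. This union is compact, so it equals $\Delta$.

For a regular piece, substitute $\bar s=E_p^{-1}(\bar\lambda-F_px-f_p)$ into its expression for $y$, and call the resulting affine map $Y_p(\lambda,x)$. For every $\lambda\in\Delta$ there are a regular $p$ and an $s\in\Sigma_p$ with $\hat\lambda(s,x)=\lambda$. Then $Y_p(\lambda,x)=\hat y(s,x)$, and summing (3) over $j$ gives (4). $\square$

It remains to show that one affine map satisfies (4) only rarely. We count complete bipartite subgraphs, in the manner of Kővári, Sós and Turán [17].

Divide $\{1,\dots,k\}$ into $h=k/q$ blocks of size $q$. Let the random set $S$ contain one uniformly chosen element of each block, independently. Let $\lambda^S\in\Delta$ equal $1/h$ on $S$ and zero elsewhere.

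**Lemma 2.2** *Let $Y$ be affine and let $x$ be a uniform sign vector independent of $S$. Then*

$$\Pr\big[\|Y(\lambda^S,x)-\lambda^S\circ x\|_1\le1-3/q\big]\le\exp(-k/q^5).$$

*Proof* Call $(S,x)$ *good* if the event in the statement occurs, and let $\rho$ be its probability. Put $L=q^2$ and draw $S,S',x^1,\dots,x^L$ independently. Let $\mathcal E$ be the event that all $2L$ pairs $(S,x^a)$ and $(S',x^a)$ are good. Two applications of Jensen's inequality give

$$\Pr[\mathcal E]=\mathbb E_{S,S'}\Big[\Pr_x[(S,x),(S',x)\text{ good}]^L\Big]\ge\Big(\mathbb E_x\big[\Pr_S[(S,x)\text{ good}]^2\big]\Big)^L\ge\rho^{2L}.\tag{5}$$

Since $Y$ is affine, $D=Y(\lambda^S,x)-Y(\lambda^{S'},x)$ does not depend on $x$. On $\mathcal E$, the triangle inequality gives

$$\frac1L\sum_{a=1}^L\|D-(\lambda^S-\lambda^{S'})\circ x^a\|_1\le2(1-3/q).\tag{6}$$

Let $m_j=\frac1L\sum_ax^a_j$, and let $j$ lie in the symmetric difference $S\triangle S'$. As $a$ varies, the $j$th entry of $(\lambda^S-\lambda^{S'})\circ x^a$ takes each of the values $\pm1/h$ at least $L(1-|m_j|)/2$ times. Whatever $D_j$ is, this entry contributes at least $(1-|m_j|)/h$ to the left side of (6). Thus $\mathcal E$ implies

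$$\frac1h\sum_{i=1}^hZ_i\le1-\frac3q,\qquad Z_i\triangleq\frac12\sum_{j\in S\triangle S',\ j\text{ in block }i}(1-|m_j|).$$

The variables $Z_i$ are independent and lie in $[0,1]$. A block contains two elements of $S\triangle S'$ with probability $1-1/q$, and none otherwise. Also $\mathbb E|m_j|\le L^{-1/2}=1/q$. Hence $\mathbb EZ_i\ge(1-1/q)^2\ge1-2/q$.

By Hoeffding's inequality [18], an average of $h$ independent variables in $[0,1]$ falls at least $t$ below its mean with probability at most $\exp(-2ht^2)$. Therefore $\Pr[\mathcal E]\le\exp(-2h/q^2)$. Together with (5), this gives $\rho\le\exp(-h/q^4)=\exp(-k/q^5)$. $\square$

*Proof of Theorem 2.1* (i) On the region where $s_i$ is a largest entry of $s$, we have $ks_i\ge1$. With $e_i$ the $i$th unit vector, the choice $\lambda=e_i$, $y=x_ie_i$, $z=0$ is feasible there and has cost zero. The epigraph is therefore $\Delta\times[-1,1]^k\times[0,\infty)$.

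(ii) Take $\lambda=s$, $y=0$ and $z=s$.

(iii) By Lemma 2.1, every pair $(S,x)$ is good for one of at most $K$ affine maps. Lemma 2.2 then gives $K\exp(-k/q^5)\ge1$. $\square$

**Remark 2.1** For fixed $q$, the exponent has the largest possible order. The optimizer of least Euclidean norm is continuous [4]. Wherever it has a given set of active constraints, it is the least-norm solution of the corresponding equations, and hence affine in $\theta$. So every PLP (1) with $m$ inequalities has a continuous optimizer with at most $2^m$ pieces.

**Remark 2.2** Write $\operatorname{sat}(w,c)=\max\{-c,\min\{w,c\}\}$ for $c\ge0$. The law $\lambda=s$, $y_j=\operatorname{sat}(x_j,s_j)$, $z=0$ is a continuous optimizer of (2), and it is easy to evaluate. Theorem 2.1 bounds the output of algorithms that list affine laws. It does not bound the length of such formulas.

### 2.1 Degeneracy

PLP (2) has many optimal solutions, but the gap between continuous and discontinuous laws does not depend on this.

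Add the constraint $z\le\mathbf 1$, which makes the feasible set bounded and keeps the laws in (i) and (ii) feasible. Then perturb the cost vector so that the cost changes by at most $\delta$ on the feasible set. The feasible polytopes for the various parameters have only finitely many edge directions in total, so a generic perturbation makes the optimizer unique.

The law with $k$ regions is $2\delta$-suboptimal for the new problem. Any $(1-3/q-2\delta)$-suboptimal law for the new problem has original cost at most $1-3/q$. If it is continuous, it still needs $\exp(k/q^5)$ pieces.

## 3 Matching Bounds for a Fixed Number of Regions

We now suppose that an optimizer with $k$ regions is given and ask what it costs to remove its jumps. The upper bound moves between two affine laws one coordinate at a time. The lower bound shows that, for fixed $k$, this is optimal in the worst case up to a constant factor.

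**Lemma 3.1** *Let $N\ge1$ be an integer and $M>0$. There is a continuous map $\Psi(t;a,c)$, defined for $t\in[0,1]$ and $a,c\in\mathbb R^n$ with $\|c-a\|_\infty\le M$, such that*

(i) *$\Psi(0;a,c)=a$, $\Psi(1;a,c)=c$, and each entry of $\Psi$ lies between those of $a$ and $c$;*

(ii) *$\|\Psi(t;a,c)-(1-t)a-tc\|_\infty\le\|c-a\|_\infty/N$;*

(iii) *the range of $t$ splits into $nN$ intervals, over each of which the domain splits into three polyhedra on which $\Psi$ is affine.*

*Proof* For $\nu=1,\dots,nN$, let $\tau_\nu(t)=\min\{1,\max\{0,nNt-\nu+1\}\}$. Define

$$\Psi_l(t;a,c)=a_l+\sum_{i=0}^{N-1}\operatorname{sat}\Big(\frac{c_l-a_l}N,\ M\tau_{in+l}(t)\Big),\qquad l=1,\dots,n.$$

Suppose that $\nu-1\le nNt\le\nu$. The terms with $in+l<\nu$ equal $(c_l-a_l)/N$, and those with $in+l>\nu$ vanish. The one remaining term lies between these values and has three affine branches. This gives (i) and (iii).

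For $i/N\le t\le(i+1)/N$, each entry has moved a fraction between $i/N$ and $(i+1)/N$ of the way from $a_l$ to $c_l$. This gives (ii). $\square$

**Theorem 3.1** *Suppose that PLP* (1) *has an optimizer with $k$ regions and that $U^\star(\theta)\subseteq[-1,1]^n$ for all $\theta\in Q$. For every $\varepsilon\in(0,1]$ there is a continuous $\varepsilon$-accurate law with at most $(30k^2n/\varepsilon)^{k-1}$ regions.*

*Proof* Let $Q_1,\dots,Q_k$ be the regions and $u_1,\dots,u_k$ their affine maps. By continuity, $u_j$ is optimal on all of $Q_j$.

For $i\ne j$, choose a nonconstant affine function $g_{ji}$ that is nonpositive on $Q_j$ and nonnegative on $Q_i$. Let $g_j=\max\{0,\max_{i\ne j}g_{ji}\}$. The zero set of $g_j$ in $Q$ is a polytope containing $Q_j$. Its interior meets no other region, so it equals $Q_j$.

Hoffman's theorem [19] bounds the distance from a point to the nonempty solution set of a linear system by a multiple of the largest constraint violation, where the multiple depends only on the matrix. The set $U^\star(\theta)$ is described by a fixed matrix and a right-hand side that is continuous in $\theta$. The violation at $u_j(\theta)$ is continuous and vanishes on $Q_j$. By compactness, there is a $\delta>0$ such that $u_j(\theta)$ is within $\varepsilon/2$ of $U^\star(\theta)$ whenever $g_j(\theta)<\delta$.

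Put $t_j=\min\{1,g_j/\delta\}$ and $N=\lceil8k/\varepsilon\rceil$. Choose $M>0$ with $\|u_j\|_\infty\le M/2$ on $Q$ for all $j$, and define

$$v_k=u_k,\qquad v_j=\Psi(t_j;u_j,v_{j+1}),\quad j=k-1,\dots,1.$$

By Lemma 3.1(i), $\|v_j\|_\infty\le M/2$, so these maps are well defined and continuous. We claim that $v_1$ is the required law.

Fix $\theta\in Q_i$ and let $d_j$ be the distance from $v_j(\theta)$ to $U^\star(\theta)$. We show by downward induction that

$$d_j\le\varepsilon/2+4(i-j)/N\le\varepsilon\qquad(j\le i).$$

We have $v_i(\theta)=u_i(\theta)$, so $d_i=0$. If $j<i$ and $t_j(\theta)=1$, then $d_j=d_{j+1}$. If $t_j(\theta)<1$, then $u_j(\theta)$ is within $\varepsilon/2$ of $U^\star(\theta)$, and both $u_j(\theta)$ and $v_{j+1}(\theta)$ lie in $[-2,2]^n$. Convexity of $U^\star(\theta)$ and Lemma 3.1(ii) then give $d_j\le\max\{\varepsilon/2,d_{j+1}\}+4/N$. This completes the induction.

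Finally, take a region of $v_{j+1}$. Split it into at most $k$ polytopes on which $g_j$ is affine. Split each of these according to whether $g_j\ge\delta$ and, if not, which interval of Lemma 3.1(iii) contains $t_j$. Split each result into at most three polytopes, as in that lemma. After lower-dimensional and repeated polytopes are discarded, at most $3k(nN+1)\le30k^2n/\varepsilon$ remain, and $v_j$ is affine on each. There are $k-1$ such steps. $\square$

For the lower bound we use a variant of (2). Its parameters are $s\in\Delta$ and $x\in[-1,1]^r$, and its variables are $\lambda\in\mathbb R^k$, $y^1,\dots,y^k\in\mathbb R^r$ and $z\in\mathbb R$:

$$V^\star(s,x)=\min\ z,\tag{7a}$$

$$\text{s.t.}\quad\mathbf 1^T\lambda=1,\quad0\le\lambda\le ks,\quad z\ge0,\tag{7b}$$

$$\|y^j\|_\infty\le\lambda_j+z,\quad\|x-y^j\|_\infty\le1-\lambda_j+z,\quad j=1,\dots,k.\tag{7c}$$

Where $s_i$ is largest, take $\lambda=e_i$ and $y^i=x$, and set all other variables to zero. This is an optimizer with $k$ regions and cost zero. All optimal solutions lie in $[-1,1]^n$, where $n=k(r+1)+1$.

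The proof below reads an approximate value of $\lambda_j$ from the spectrum of the gain matrix from $x$ to $y^j$. It then uses the fact that pieces which meet have gains differing by a matrix of low rank. For two pieces meeting along a facet, this is the Hadamard jump condition familiar from elasticity [20].

We first need a form of the known fact that a random sign vector is rarely close to a given subspace of large codimension; see Tao and Vu [21]. A short proof is included.

**Lemma 3.2** *Let $A\in\mathbb R^{r\times r}$ and $B\in\mathbb R^{r\times k}$, with $k\le r/8$. Suppose that more than $r/4$ singular values of $A$ exceed $8\varepsilon$. Then at most a fraction $e^{-r/1000}$ of the sign vectors $x$ satisfy $\|Ax+Bs\|_\infty\le2\varepsilon$ for some $s\in\mathbb R^k$.*

*Proof* Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors whose singular values exceed $8\varepsilon$. The subspace

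$$W=\{v\mid\Pi Av\in\operatorname{range}\Pi B\}$$

has codimension at least $r/4-k$, so $\dim W\le7r/8$.

Suppose that $\|Ax+Bs\|_\infty\le2\varepsilon$. There is a $v$ with $Av=\Pi(Ax+Bs)$ and $\|v\|_2\le2\varepsilon\sqrt r/(8\varepsilon)=\sqrt r/4$. Then $x-v\in W$. Writing $\Pi_W$ for the orthogonal projector onto $W$, we obtain $\|\Pi_Wx\|_2^2\ge15r/16$.

Let $x$ be a uniform sign vector and $g$ an independent standard Gaussian vector. Since $\cosh t\le e^{t^2/2}$,

$$\mathbb E\,e^{\|\Pi_Wx\|_2^2/30}=\mathbb E\,e^{x^T\Pi_Wg/\sqrt{15}}\le\mathbb E\,e^{\|\Pi_Wg\|_2^2/30}=(15/14)^{\dim W/2}.$$

By Markov's inequality, the fraction in question is at most $e^{-r/32}(15/14)^{7r/16}$. The result follows from $\frac7{16}\ln\frac{15}{14}<0.0302$. $\square$

**Theorem 3.2** *Let $k\ge2$, let $r\ge8k$ be a multiple of $8$, and let $0<\varepsilon\le1/(40k)$. If a continuous law with $K$ pieces is either $\varepsilon$-accurate or $\varepsilon$-suboptimal for PLP* (7), *then*

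$$K\ge\min\left\{\Big(\frac r{256k^2\varepsilon}\Big)^{k-1},\ \frac\varepsilon{2k}\,e^{r/1000}\right\}.\tag{8}$$

*Proof* Suppose that $K$ is smaller than the second term in (8). We will attach a point $\phi(p)\in\mathbb R^k$ to each piece, show that pieces which meet receive nearby points, and then apply Lemma 1.1.

Under either hypothesis, the argument for (3) gives the following. For every $s\in\Delta$ and every sign vector $x$, there is a $\lambda\in\Delta$ such that, for all $j$,

$$\|\hat y^j(s,x)-\lambda_jx\|_\infty\le\varepsilon,\qquad\lambda_j=0\ \text{ if }s_j=0.\tag{9}$$

For a suboptimal law, use its own value of $\lambda$. For an accurate law, use that of a nearest optimal solution.

*Step 1: the points $\phi(p)$.* Since $\mathbf 1^Ts=1$, piece $p$ gives $y^j=J_{pj}x+B_{pj}s$ for some matrices $J_{pj}$ and $B_{pj}$. Let $\sigma_1(p,j)\le\dots\le\sigma_r(p,j)$ be the eigenvalues of $(J_{pj}+J_{pj}^T)/2$, and put

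$$\phi_j(p)=\frac4r\sum_{3r/8<i\le5r/8}\sigma_i(p,j).$$

Consider the triples $(p,j,\mu)$ in which $\mu\in[0,1]$ is a multiple of $\varepsilon$. There are at most $2kK/\varepsilon<e^{r/1000}$ of them. Call a triple *bad* if more than $r/4$ singular values of $J_{pj}-\mu I$ exceed $8\varepsilon$. By Lemma 3.2, there is a sign vector $x^\star$ such that

$$\|(J_{pj}-\mu I)x^\star+B_{pj}s\|_\infty>2\varepsilon$$

for all bad triples and all $s$.

Let piece $p$ be used at $(s,x^\star)$. Take $\lambda$ from (9) and put $\mu=\varepsilon\lfloor\lambda_j/\varepsilon\rfloor$. The displayed norm is then at most $2\varepsilon$, so $(p,j,\mu)$ is not bad. Hence $|v^T(J_{pj}-\mu I)v|\le8\varepsilon\|v\|_2^2$ on a subspace of dimension at least $3r/4$. The Courant–Fischer theorem gives

$$|\sigma_i(p,j)-\mu|\le8\varepsilon\qquad(r/4<i\le3r/4).\tag{10}$$

In particular, $|\phi_j(p)-\lambda_j|\le9\varepsilon$. It follows that

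$$\max_j\phi_j(p)\ge\frac1k-9\varepsilon,\qquad\phi_j(p)\le9\varepsilon\ \text{ if }s_j=0.\tag{11}$$

*Step 2: pieces that meet.* For each $p$, the set of $x$ such that piece $p$ is used at $(s,x)$ for some $s$ is compact. So is the set obtained by also requiring $s_j=0$. Choose $x'\in[-1,1]^r$ so close to $x^\star$ that it belongs only to those of these finitely many sets that contain $x^\star$. Then every piece used at a point $(s,x')$ satisfies (11), and for each $j$ it satisfies (10) with some $\mu$.

We may also choose $x'$ outside all of the subspaces

$$\{x\mid(J_{pj}-J_{p'j})x\in\operatorname{range}(B_{pj}-B_{p'j})\}$$

for which $\operatorname{rank}(J_{pj}-J_{p'j})>k$, since these subspaces are proper and finite in number.

Suppose that $p$ and $p'$ are both used at $(s,x')$. Then $\operatorname{rank}(J_{pj}-J_{p'j})\le k$ for each $j$. The two quadratic forms agree on a subspace of codimension at most $k$, so $\sigma_i(p,j)\le\sigma_{i+k}(p',j)$ for $i\le r-k$. Summing over $3r/8<i\le5r/8$ gives

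$$\phi_j(p)-\phi_j(p')\le\frac4r\sum_{i=1}^k\big(\sigma_{5r/8+i}(p',j)-\sigma_{3r/8+i}(p',j)\big).$$

Since $k\le r/8$, all indices lie in the range of (10), and each difference is at most $16\varepsilon$. By symmetry,

$$\|\phi(p)-\phi(p')\|_\infty\le\beta\triangleq64k\varepsilon/r.\tag{12}$$

*Step 3: counting.* Let $\tau=1/(4k)$, fix $(t_1,\dots,t_{k-1})\in[-\tau,\tau]^{k-1}$ and put $t_k=0$. Say that piece $p$ *selects* $j$ if $j$ maximizes $\phi_j(p)-t_j$. Let $C_j$ be the closed set of $s\in\Delta$ such that some piece used at $(s,x')$ selects $j$.

The bound on $\varepsilon$ gives $9\varepsilon+\tau<1/k-9\varepsilon-\tau$. By (11), a piece used at $(s,x')$ can therefore select $j$ only if $s_j>0$. Lemma 1.1 now gives pieces $p_1,\dots,p_k$, all used at one point $(s,x')$, such that $p_j$ selects $j$. For $p=p_k$ and $j<k$, inequality (12) yields

$$\phi_k(p)\ \ge\ \phi_j(p)-t_j\ \ge\ \phi_j(p_j)-t_j-\beta\ \ge\ \phi_k(p_j)-\beta\ \ge\ \phi_k(p)-2\beta.$$

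Thus $(t_1,\dots,t_{k-1})$ lies in a cube of side $2\beta$ that depends only on $p$. These $K$ cubes cover $[-\tau,\tau]^{k-1}$. Comparing volumes gives $K\ge(\tau/\beta)^{k-1}$, which is the first term in (8). $\square$

**Corollary 3.1** *Fix $k\ge2$. Let $n$ be sufficiently large and let $e^{-n/(4000k^2)}\le\varepsilon\le1/(40k)$. Among the PLPs that satisfy the hypotheses of Theorem* 3.1, *the least number of pieces of a continuous $\varepsilon$-accurate law is $\Theta((n/\varepsilon)^{k-1})$ in the worst case. The same holds for regions. The constants depend only on $k$.*

*Proof* The upper bound is Theorem 3.1. For the lower bound, let $r$ be the largest multiple of $8$ with $k(r+1)+1\le n$, and add variables fixed at zero to (7).

For large $n$ we have $r\ge n/(2k)$, and hence $\varepsilon^ke^{r/1000}\ge e^{r/2000}\ge2kr^{k-1}$. The minimum in (8) is then its first term, which is at least $(n/(512k^3\varepsilon))^{k-1}$. $\square$

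**Remark 3.1** The law in Theorem 3.1 is close to the optimal set but need not be feasible. The lower bound in Theorem 3.2 allows the same freedom.

## 4 Example

Take $k=2$ in PLP (7) and write $s=(t,1-t)$. The problem describes a switch that sends a signal $x\in[-1,1]^r$ to one of two outputs. An optimizer with two regions is

$$(\lambda,y^1,y^2,z)=\begin{cases}(e_2,0,x,0),&t\le1/2,\\(e_1,x,0,0),&t>1/2.\end{cases}$$

A continuous optimizer is given by $\lambda=s$, $y^1_l=\operatorname{sat}(x_l,t)$, $y^2=x-y^1$ and $z=0$. It has $3^r$ pieces.

No continuous optimizer has fewer than $2^r$ pieces. To see this, fix a sign vector $x$. As $t$ runs from zero to one, $\lambda_1$ takes every value in $[0,1]$, so some piece is used for two different values of $\lambda_1$. Since $y^1=\lambda_1x$, that piece satisfies $\partial y^1/\partial t=x\,\partial\lambda_1/\partial t$ with $\partial\lambda_1/\partial t\ne0$. The piece therefore determines $x$.

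Now allow a cost of $1/N$. By Lemma 3.1, with $n=r$ and $M=1$, the law

$$\lambda=s,\qquad y^1=\Psi(t;0,x),\qquad y^2=x-y^1,\qquad z=1/N$$

is continuous and feasible, and has at most $3rN$ regions. It transfers the signal one channel at a time, in $N$ rounds.

Suppose that $N\ge80$, that $r\ge16$ is a multiple of $8$, and that $rN^2\le256e^{r/1000}$. Theorem 3.2 then shows that every continuous $(1/N)$-suboptimal law needs at least $rN/1024$ pieces. In this range the channel-by-channel transfer is optimal up to an absolute constant.

## 5 Conclusions

The polynomial equivalence between projection and parametric linear programming does not extend to the listing of a continuous piecewise affine solution. The projection and a discontinuous optimizer can both have linearly many parts, while every continuous law that improves on an affine law by a fixed amount has exponentially many pieces. For bounded, normalized problems with an optimizer on a fixed number $k$ of regions, removing the jumps with error $\varepsilon$ costs $\Theta((n/\varepsilon)^{k-1})$ pieces in the worst case, over the range of Corollary 3.1. A method with polynomial output for all PLPs with small projections must therefore give up continuity or describe its solution in some form other than a list of affine laws.
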